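# Optimal Splittings for LP-Form Inclusion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bound that an LP-form gives for a function on a box depends on how the function is split into a sum. The supremum of this bound over all splittings is characterized for LP-forms built from vertex values and exact ranges of the first derivatives of the summands. With full gradient inclusions, or with successive gradient inclusions in one ordering of the variables, its order of convergence is exactly two. With two orderings that end in different variables, it is exact for every cubic polynomial and has order four for $C^4$ functions. Further orderings do not raise the order in any dimension. With all orderings, its worst gap over $C^1$ functions on the unit $n$-cube with partial derivatives bounded by one is asymptotic to $1/(2\ln n)$. The results concern attainable accuracy; no efficient method for finding the splittings is claimed.

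## 1 Introduction

Branch and bound methods for global optimization repeatedly need lower bounds on

$$\underline f(\boldsymbol X)=\min\{f(\boldsymbol x):\boldsymbol x\in\boldsymbol X\},\qquad \boldsymbol X=X_1\times\cdots\times X_n .$$

The LP-forms of Mentzer [12] supply such bounds for a sum $f=\sum_j f_j$. Each summand is bounded by a polyhedral function built from its vertex values and gradient inclusions, and the sum of these functions is minimized by a linear program. The dual program divides the given summands into monotone parts in the best possible way.

The summands themselves are an accident of how $f$ was written down. This suggests the question that we address: *How accurate can an LP-form be made if we are free to choose the summands?*

One might expect that first derivative information always gives quadratic convergence, or else that an unrestricted choice of summands always gives exact bounds. Neither is the case. The answer depends on a device that was introduced in [12] to detect monotonicity, namely reordering the variables in a successive gradient expansion. Without reordering the best order of convergence is two, and with it the best order is four.

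### 1.1 Vertex Expansions

We write $X_i=[\underline X_i,\overline X_i]$, $w(X_i)=\overline X_i-\underline X_i>0$, and $w(\boldsymbol X)=\max_i w(X_i)$. We also write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. The function $f$ and its summands are always $C^1$ on $\boldsymbol X$. A function $g$ is *monotone in* $x_i$ if $\partial_i g\ge0$ throughout $\boldsymbol X$ or $\partial_i g\le0$ throughout $\boldsymbol X$.

An *expansion* of $g$ from a vertex $\boldsymbol v$ of $\boldsymbol X$ is an affine function

$$Ag(\boldsymbol x)=g(\boldsymbol v)+\sum_i s_i(x_i-v_i),\qquad 
s_i=\begin{cases}\min_{\boldsymbol Y_i}\partial_i g&\text{if } v_i=\underline X_i\\[2pt] \max_{\boldsymbol Y_i}\partial_i g&\text{if } v_i=\overline X_i .\end{cases}\tag{1.1}$$

The *full* expansion takes $\boldsymbol Y_i=\boldsymbol X$ for all $i$. The *successive* expansion [8, 12] for the ordering $x_1,\dots,x_n$ takes

$$\boldsymbol Y_i=X_1\times\cdots\times X_i\times\{v_{i+1}\}\times\cdots\times\{v_n\},$$

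and it is defined in the same way for the other orderings. Moving from $\boldsymbol v$ to $\boldsymbol x$ one coordinate at a time shows that $Ag\le g$ on $\boldsymbol X$. Each successive expansion is at least as large as the full expansion from the same vertex.

A *splitting* of $f$ is a finite sum $f=\sum_j f_j$, which may depend on $\boldsymbol X$. For a family $\mathcal E$ of expansions, the LP-form lower bound of the splitting is

$$\min_{\boldsymbol x\in\boldsymbol X}\ \sum_j\ \max_{A\in\mathcal E}Af_j(\boldsymbol x).\tag{1.2}$$

Two conventions are involved here. First, (1.1) uses exact derivative ranges. Wider inclusions can only lower (1.2), so the limits that we prove apply to them as well. Second, the programs of [12] also contain a constant lower bound for each summand. We omit it, since an exact range for an arbitrary summand would solve the problem outright. Section 2.1 shows that many such constraints can be restored without effect.

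### 1.2 Splitting Methods

Several methods improve a bound by rewriting the function. Occurrence grouping [2], like the dual program of [12], uses linear programming to divide existing terms into monotone groups. Vertex expansions with successive gradients are used in the contractor of [3]. Differences of monotone functions are the basis of monotonic optimization [14] and also appear in reachability analysis. In that setting Yang, Mickelin and Ozay [16] use the Jordan decomposition and raise the problem of finding better decompositions, and Khajenejad and Yong [11] identify the tightest members of a family of remainder forms.

The closest result in spirit is due to Hertling [9]. He showed that, in general, no formula for a rational function converges faster than quadratically when it is evaluated with the four basic interval operations. We settle the corresponding rewriting problem for the bounds (1.2). For these bounds we know of no earlier guarantee beyond the quadratic convergence noted in [12], and of no earlier limit on the order.

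Higher orders are available in the framework of Cornelius and Lohner [7], including arbitrary orders in one variable [10] and practical cubic and quartic forms in two [17]. These methods compute the range of a polynomial part by separate means, so they do not determine what vertex values and gradient inclusions can prove.

### 1.3 Optimal Splittings

**Definition.** Let $I$ be a nonempty subset of $\{1,\dots,n\}$. The bound $B_I(f)$ is the supremum of (1.2) over all splittings of $f$, where $\mathcal E$ contains the successive expansions from all vertices, in all orderings whose last variable has its index in $I$. The bound $B_{\rm full}(f)$ is defined in the same way with full expansions. The corresponding *gaps* are

$$\Delta_I(f,\boldsymbol X)=\underline f(\boldsymbol X)-B_I(f),\qquad \Delta_{\rm full}(f,\boldsymbol X)=\underline f(\boldsymbol X)-B_{\rm full}(f).$$

Clearly $\Delta_{\rm full}\ge\Delta_I\ge\Delta_J\ge0$ when $I\subseteq J$. Upper bounds are obtained from $-f$, so we discuss only lower bounds.

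We say that a bound has *order exactly* $\alpha$ if its gap is $\mathcal O(w(\boldsymbol X)^\alpha)$ on the subboxes of a fixed box for every $C^\alpha$ function, but is not $o(w(\boldsymbol X)^\alpha)$ for some polynomial. Its *worst gap* is the supremum of the gap over all $C^1$ functions satisfying $w(X_i)\,|\partial_i f|\le1$ on $\boldsymbol X$ for every $i$. The table below collects the results.

| Bound | Exact order | Worst gap |
|---|---|---|
| (1.2) with the single summand $f$ and all vertices | 2 | $n/2$ |
| $B_{\rm full}$ | 2 | between $1/2$ and $1$ |
| $B_I$ with $\lvert I\rvert=1$ | 2 | $1/2$ |
| $B_I$ with $\lvert I\rvert=k\ge2$ | 4 | $\sim 1/(2\ln k)$ as $k\to\infty$ |

The last row contains the main results, Theorems 6, 7, and 8. We begin by removing the linear program from the problem.

## 2 Splittings and Monotonicity

### 2.1 Monotone Terms

Let $K_I$ be the cone of finite sums of nonnegative $C^1$ functions on $\boldsymbol X$, each of which is monotone in some $x_i$ with $i\in I$. Let $K_{\rm full}$ be the cone of finite sums of nonnegative $C^1$ functions, each of which is monotone in every variable.

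**Lemma 1** *For every $f\in C^1$,*

$$B_I(f)=\sup\{b: f-b\in K_I\}\qquad\text{and}\qquad B_{\rm full}(f)=\sup\{b:f-b\in K_{\rm full}\}.$$

*The value of $B_I(f)$ is unchanged if we allow only $2|I|$ summands, two opposite vertices, and one ordering ending in $x_i$ for each $i\in I$.*

**Proof.** Let $b$ be the value of (1.2) for some splitting. By linear programming duality there are weights $\alpha_{jA}\ge0$, with $\sum_A\alpha_{jA}=1$ for each $j$, such that the affine function $a=\sum_{j,A}\alpha_{jA}Af_j$ is at least $b$ on $\boldsymbol X$. Then

$$f-b=(a-b)+\sum_{j,A}\alpha_{jA}\,(f_j-Af_j).\tag{2.1}$$

All of these terms are nonnegative, and the first is monotone in every variable. The term $f_j-Af_j$ is monotone in each $x_i$ for which $\boldsymbol Y_i=\boldsymbol X$. This covers every variable of a full expansion and the last variable of a successive expansion. Thus $f-b$ lies in the appropriate cone.

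For the converse it suffices to split each generator $g$ of the cone into summands that have a nonnegative expansion, since the constant $b$ can then be added to any summand. If $g\ge0$ is monotone in every variable, we use its full expansion from the vertex away from which it is nondecreasing.

Suppose instead that $g\ge0$ is nondecreasing in $x_i$, the nonincreasing case being symmetric. Put $t=(x_i-\underline X_i)/w(X_i)$, and let $g_0$ be $g$ with $x_i$ replaced by $\underline X_i$. In the splitting

$$g=\big[g-(1-t)g_0\big]+(1-t)g_0$$

each term vanishes on one of the facets $t=0$ and $t=1$, and is nondecreasing as $x_i$ moves away from that facet. Expand such a term from any vertex of its facet, with $x_i$ last. The vertex value and all slopes other than $s_i$ are zero, and $s_i(x_i-v_i)\ge0$. Hence the expansion is nonnegative.

Finally, the terms that belong to the same facet can be added together, and every facet contains one of any two opposite vertices. □

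The lemma shows that $B_I(f+g)\ge B_I(f)+B_I(g)$. Note also that (2.1) only requires $f_j-Af_j$ to be nonnegative and monotone in one allowed variable. Any other affine constraints with this property can be added to the linear program without changing $B_I$. For $I=\{1,\dots,n\}$ these include the facet expansions proposed in [12, Section 5], even with exact facet ranges. They also include the exact range of any summand that is monotone in, or independent of, some variable.

### 2.2 Univariate Functions

For $n=1$ there is only one bound $B(f)$, and it comes from the classical Jordan decomposition.

**Lemma 2** *For $f\in C^1$ on an interval $X$, we have $B(f)=f(\underline X)-\int_X(f')^-$.*

**Proof.** Suppose that $f-b=g+h$ with $g,h\ge0$ and $g'\ge0\ge h'$. Then $(f')^-\le-h'$, so

$$f(\underline X)-b\ \ge\ h(\underline X)\ \ge\ \int_X(f')^- .$$

Equality holds for $g(x)=\int_{\underline X}^x(f')^+$ and $h(x)=\int_x^{\overline X}(f')^-$. □

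A member of $K_{\{i\}}$ can be restricted to any segment parallel to the $x_i$ axis. Thus $B_{\{i\}}(f)$ is at most the univariate bound on each such segment in $\boldsymbol X$. For $f=-x_i^2$ on $[-r,r]^n$ this gives

$$\Delta_{\rm full}\ \ge\ \Delta_{\{i\}}\ \ge\ r^2 .$$

On the other hand, a single expansion of a $C^2$ function already has error $\mathcal O(w(\boldsymbol X)^2)$. The first three rows of the table therefore have order exactly two.

**Example**

Consider $f(x,y)=x(1-x)+y(1-y)$ on $[0,1]^2$, where the minimum is $0$. The splitting as written gives the bound $-1$. If $y$ must come last, Lemma 2 on the edge $x=0$ shows that no splitting gives more than $-1/4$. With both orderings we can write

$$f=x(1-x)\,y+x(1-x)(1-y)+y(1-y)\,x+y(1-y)(1-x).$$

Each term vanishes on an edge and is nondecreasing away from it, so the LP-form bound is exact. The curvature in each variable has been absorbed by terms that are monotone in the other.

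## 3 Multivariate Splittings

The splitting in the example uses the special form of the function. To treat all cubics, and to prove that quartics behave differently, we pass to a dual problem.

### 3.1 The Dual Problem

**Definition.** A finitely supported signed measure $\mu$ is *$I$-alternating* if, for each $i\in I$, every half-line parallel to the $x_i$ axis has nonnegative mass. It is *normalized* if its total mass is one.

Both directions of half-line are included. If a whole line in an allowed direction has mass zero, then so do its half-lines, and $\mu$ vanishes on it. Hence a nonzero $I$-alternating measure has positive total mass.

On a square grid with unit row and column sums, these inequalities define the polytope of alternating sign matrices [4, 13], whose points correspond to discrete quasi-copulas [1]. Arrays of higher dimension are studied in [5]. Here the line sums are free.

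**Theorem 3** *For every $f\in C^1$,*

$$B_I(f)=\inf\Big\{\int f\,d\mu:\ \mu\text{ is a normalized $I$-alternating measure on }\boldsymbol X\Big\}.$$

**Proof.** On a finite subset of a line, a nonnegative monotone function is a nonnegative combination of indicators of half-lines. Thus $\int g\,d\mu\ge0$ for all $g\in K_I$. By Lemma 1 the infimum, which we call $b$, is at least $B_I(f)$. In particular it is finite.

For the reverse inequality, scale $\boldsymbol X$ to $[0,1]^n$ and consider the grid $\{0,1/N,\dots,1\}^n$. The indicators of initial and final segments of grid lines in the directions of $I$ generate a polyhedral cone. Its dual cone consists of the $I$-alternating measures on the grid, and all of these satisfy $\int(f-b)\,d\mu\ge0$. By the Farkas lemma, $f-b$ agrees on the grid with a nonnegative combination of those indicators.

Let $\mathcal B_N$ be the tensor product Bernstein operator for this grid. It takes a nonnegative array that is monotone in the $i$th index to a nonnegative polynomial that is monotone in $x_i$. Hence $\mathcal B_Nf-b\in K_I$. Since $f\in C^1$, the remainder $r_N=f-\mathcal B_Nf$ and its first derivatives tend to zero uniformly. Therefore

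$$B_I(f)\ \ge\ B_I(\mathcal B_Nf)+B_I(r_N)\ \ge\ b-\|r_N\|_\infty-\sum_i\|\partial_ir_N\|_\infty\ \longrightarrow\ b .\qquad\square$$

If every alternating measure were nonnegative, the bound would always be exact. We show next that in two directions the negative masses are of no use against a cubic.

### 3.2 Cubics

In this subsection $\mu$ is a normalized measure on the $(x,y)$ plane that is alternating in both directions. Summing over half-lines gives the one property that we need.

> (P) The product of an interval and a half-line, in either order, has nonnegative mass. This mass is at most the mass of the full strip over the interval.

In particular the marginals of $\mu$ are probability measures. We denote their distribution functions by $F(a)=\mu(x\le a)$ and $G(a)=\mu(y\le a)$. For $a\le b$ define

$$R_\mu(a,b)=\mu(x>b,\ y\le a),\qquad S_\mu(a,b)=\mu(x\le a,\ y>b).$$

If $\mu$ is viewed as transporting mass from $x$ to $y$, these are the amounts that cross $[a,b]$ to the left and to the right, respectively.

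**Lemma 4** *There is a probability measure $\nu$ with the same marginals as $\mu$ such that*

$$R_\nu(a,b)-S_\nu(a,b)\ \ge\ R_\mu(a,b)-S_\mu(a,b)\qquad\text{for all }a\le b .$$

**Proof.** Let $r(z)=R_\mu(z,z)$. This is a nonnegative, right-continuous step function with bounded support, and

$$S_\mu(z,z)=r(z)+F(z)-G(z).$$

We first bound $R_\mu-S_\mu$ in terms of $r$. For $a\le z\le b$, property (P) gives

$$r(z)-R_\mu(a,b)=\mu(z<x\le b,\ y\le z)+\mu(x>b,\ a<y\le z)\ \ge\ 0$$

and

$$\begin{aligned}S_\mu(z,z)-S_\mu(a,b)&=\mu(a<x\le z,\ y>z)+\mu(x\le a,\ z<y\le b)\\ &\le F(z)-F(a)+G(b)-G(z).\end{aligned}$$

Let $m$ and $M$ be the minimum and maximum of $r$ on $[a,b]$, and put $\kappa=F(a)-G(b)$. The second inequality says that $S_\mu(a,b)\ge r(z)+\kappa$. Since also $S_\mu(a,b)\ge0$, we obtain

$$R_\mu(a,b)-S_\mu(a,b)\ \le\ m-(M+\kappa)^+ .\tag{3.1}$$

Next we construct $\nu$. For $z<z'$ we have

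$$r(z')-r(z)=\mu(x>z',\ z<y\le z')-\mu(z<x\le z',\ y\le z),$$

so by (P)

$$-\big(F(z')-F(z)\big)\ \le\ r(z')-r(z)\ \le\ G(z')-G(z).\tag{3.2}$$

Let $T=\max r$, and define

$$p(z)=\max_{t\le z}r(t),\qquad q(z)=T-\max_{t\ge z}r(t).$$

These are right-continuous step functions that increase from $0$ to $T$.

If $p(z')>p(z)$, then $p(z')=r(t)$ for some $t\in(z,z']$. By (3.2),

$$p(z')-p(z)\le r(t)-r(z)\le G(z')-G(z).$$

If $q(z')>q(z)$, then $T-q(z)=r(t)$ for some $t\in[z,z')$. By (3.2),

$$q(z')-q(z)\le r(t)-r(z')\le F(z')-F(z).$$

Thus $F-q$ and $G-p$ are the distribution functions of nonnegative measures of mass $1-T$.

Let $\nu_1$ couple the $x$-distribution $q$ with the $y$-distribution $p$ in opposite order, so that the largest $x$ is paired with the smallest $y$. Let $\nu_2$ couple $F-q$ with $G-p$ in the same order. Then $\nu=\nu_1+\nu_2$ is a probability measure with marginals $F$ and $G$.

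It remains to compare $\nu$ with (3.1). The opposite order coupling gives

$$R_\nu(a,b)\ \ge\ R_{\nu_1}(a,b)=\min\big(p(a),\,T-q(b)\big)=:\hat m ,$$

and $\hat m\ge\min(r(a),r(b))\ge m$.

If $q(a)>0$, then $r$ attains its maximum to the left of $a$. So we always have $q(a)=0$ or $p(b)=T$. One consequence is that $S_{\nu_1}(a,b)=0$. Another is that

$$\begin{aligned}p(b)-q(a)&=\min\big(p(b),\,T-q(a)\big)\\ &=\min\big(\max(p(a),M),\ \max(T-q(b),M)\big)=\max(\hat m,M).\end{aligned}$$

The same order coupling now gives

$$S_\nu(a,b)=\big(F(a)-q(a)-G(b)+p(b)\big)^+=\big(\max(\hat m,M)+\kappa\big)^+ ,$$

and therefore

$$R_\nu(a,b)-S_\nu(a,b)\ \ge\ \hat m-\big(\max(\hat m,M)+\kappa\big)^+ .$$

If $\hat m\le M$, this is at least the right side of (3.1) because $\hat m\ge m$. If $\hat m>M$, it is at least $M-(M+\kappa)^+$ because $t-(t+\kappa)^+$ is nondecreasing in $t$, and we finish by using $M\ge m$. □

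Couplings assembled from increasing and decreasing pieces are familiar from transport problems with concave-convex costs; see Uckelmann [15]. The point of Lemma 4 is that such a coupling dominates a signed measure as well.

To use the lemma we need the identity of Hoeffding type found in [6]. Write $H_\mu(s,t)=\mu(x\le s,\ y\le t)$. Suppose that $\mu$ and $\nu$ have the same marginals and are supported in a rectangle, and that $c$ is $C^2$ there. Then

$$\int c\,d\nu-\int c\,d\mu=\iint c_{xy}\,(H_\nu-H_\mu)\,dx\,dy .\tag{3.3}$$

Indeed, up to a function of $x$ and a function of $y$, the value $c(x,y)$ is the integral of $c_{xy}$ over the part of the rectangle above and to the right of $(x,y)$. Summing this against $\nu-\mu$ proves (3.3), and no positivity is needed. The difference $H_\nu-H_\mu$ vanishes outside the rectangle.

**Lemma 5** *For every polynomial $c(x,y)$ of degree at most three, there is a probability measure $\nu$ with the same marginals as $\mu$ such that $\int c\,d\nu\le\int c\,d\mu$.*

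**Proof.** Write $c_{xy}=\alpha x+\beta y+\gamma$. The probability measures with the given marginals form a compact set, so by a limiting argument we may assume that $\alpha\beta\ne0$. With $\epsilon=-\operatorname{sgn}(\alpha\beta)$, substitute

$$x=(\epsilon x'-\gamma)/\alpha,\qquad y=-\epsilon y'/\beta .$$

This preserves the alternating property, and the mixed derivative becomes $(x'-y')/|\alpha\beta|$. We may therefore assume that $c_{xy}=x-y$.

Take $\nu$ from Lemma 4. For $a<b$, both measures satisfy

$$H(b,a)=G(a)-R(a,b),\qquad H(a,b)=F(a)-S(a,b).$$

Pairing the points $(b,a)$ and $(a,b)$ in (3.3) gives

$$\int c\,d\nu-\int c\,d\mu=-\iint_{a<b}(b-a)\Big[(R_\nu-S_\nu)-(R_\mu-S_\mu)\Big](a,b)\;da\,db\ \le\ 0 .\qquad\square$$

### 3.3 Order of Convergence

We return to $n$ variables and assume that $|I|\ge2$. After renumbering, $\{1,2\}\subseteq I$.

**Theorem 6** *Let $\{1,2\}\subseteq I$ and $f\in C^2$. Suppose that for each fixed $(x_3,\dots,x_n)$, the derivative $\partial_1\partial_2f$ is uniformly within $\delta$ of some affine function on $X_1\times X_2$. Then*

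$$\Delta_I(f,\boldsymbol X)\ \le\ \tfrac12\,\delta\,w(X_1)\,w(X_2).$$

*In particular, $\Delta_I(f,\boldsymbol X)=0$ for every polynomial $f$ of degree at most three and every box. If $f\in C^4$ and its fourth order partial derivatives are bounded in absolute value by $D$ on $\boldsymbol X$, then*

$$\Delta_I(f,\boldsymbol X)\ \le\ \tfrac14\,D\,w(\boldsymbol X)^4 .$$

**Proof.** Restrict a normalized $I$-alternating measure to the planes on which $x_3,\dots,x_n$ are fixed. Each nonzero restriction is alternating in both directions and has positive mass, and these masses sum to one. By Theorem 3 it is therefore enough to bound $\int f\,d\mu$ for a normalized alternating measure $\mu$ in one such plane.

Choose a polynomial $c(x_1,x_2)$ of degree at most three with $|\partial_1\partial_2(f-c)|\le\delta$ on $X_1\times X_2$, and take $\nu$ from Lemma 5. Since $\nu$ has the marginals of $\mu$, it is supported in $X_1\times X_2$.

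Under both measures, the four quadrants at any point have nonnegative mass. Hence $H_\mu(s,t)$ and $H_\nu(s,t)$ both lie between

$$\big(F(s)+G(t)-1\big)^+\qquad\text{and}\qquad\min\big(F(s),G(t)\big),$$

which differ by at most $1/2$. Applying (3.3) to $f-c$ gives

$$\underline f(\boldsymbol X)-\int f\,d\mu\ \le\ \int f\,d(\nu-\mu)\ \le\ \int(f-c)\,d(\nu-\mu)\ \le\ \tfrac12\,\delta\,w(X_1)\,w(X_2).$$

For a cubic we can take $\delta=0$. For $f\in C^4$, the linear Taylor polynomial of $\partial_1\partial_2f$ at the center of $X_1\times X_2$ allows $\delta=\frac12D\,w(\boldsymbol X)^2$. □

By Lemma 1, four summands, two vertices, and two orderings are enough to approach these estimates, whatever the dimension. We might hope that a third ordering would remove the quartic terms. The next theorem shows that it does not.

**Theorem 7** *Let $n\ge2$, and let*

$$f=Q^2,\qquad Q(\boldsymbol x)=\Big(\sum_ix_i\Big)^2-\tfrac32\sum_ix_i^2 .$$

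*There are a box $\boldsymbol X$ and a constant $c_n>0$ such that $\Delta_I(f,\tau\boldsymbol X)\ge c_n\,w(\tau\boldsymbol X)^4$ for all $\tau>0$ and all $I$. Thus $B_I$ has order exactly four whenever $|I|\ge2$.*

**Proof.** Let $\boldsymbol u=(1,\dots,1)$, and let $\boldsymbol e_i$ be the $i$th unit vector. Then

$$Q(\boldsymbol u+t\boldsymbol e_i)=n\big(n-\tfrac32\big)+(2n-3)t-\tfrac12t^2 ,$$

which has roots $t_-<0<t_+$. Take $\boldsymbol X=[1+t_-,\,1+t_+]^n$.

Place mass $-1$ at $\tau\boldsymbol u$ and mass $+1$ at each of the $2n$ points $\tau(\boldsymbol u+t_\pm\boldsymbol e_i)$. The coordinate lines through $\tau\boldsymbol u$ carry the masses $+1,-1,+1$ in that order, and no other coordinate line carries negative mass. So this measure is alternating in every direction, and its total mass is $2n-1$.

The function $f$ is nonnegative and vanishes at the points of positive mass, so its minimum on $\tau\boldsymbol X$ is zero. Theorem 3 now gives

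$$\Delta_I(f,\tau\boldsymbol X)\ \ge\ \frac{\tau^4\,Q(\boldsymbol u)^2}{2n-1}.$$

Since $w(\tau\boldsymbol X)=\tau(t_+-t_-)$, the inequality follows. Theorem 6 supplies the matching upper bound on the gap. □

## 4 Large Boxes in High Dimension

LP-forms were designed for the early phase of a search, when the boxes are large and the order of convergence says little. In that phase additional orderings do help. Let $E_I$ and $E_{\rm full}$ be the worst gaps defined in Section 1.3. By scaling we may assume that

$$\boldsymbol X=\big[-\tfrac12,\tfrac12\big]^n,\qquad |\partial_if|\le1\quad\text{for all }i,\qquad \underline f(\boldsymbol X)=0 .$$

Our lower estimates use a smoothed sawtooth. For $d>0$ and $0<\eta<1$, let $\phi_d$ be an even $C^1$ function of period $2d$ that is nondecreasing on $[0,d]$ and satisfies

$$|\phi_d'|\le1,\qquad\phi_d(0)=0,\qquad\phi_d(d)=(1-\eta)d .$$

Without splitting the worst gap is $n/2$. The average of the expansions from two opposite vertices is always at least $-n/2$. Conversely, every expansion of $\sum_i\phi_{1/2}(x_i+\frac12)$ is at most $-(1-\eta)n/2$ at the center of the box. Splitting removes this growth with the dimension, and reordering reverses it.

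**Theorem 8** *We have $\frac12\le E_{\rm full}\le1$, and $E_I=\frac12$ if $|I|=1$. If $|I|=k\ge3$, then*

$$\frac1{2\,(1+1/\ln k)\,\ln(1+k\ln k)}\ \le\ E_I\ \le\ \frac1{2\,(1-1/\ln k)\,\ln(2k/\ln k)} .$$

*In particular, with all orderings the worst gap is $(1+o(1))/(2\ln n)$ as $n\to\infty$.*

**Proof.** Lemma 2 applied to $\phi_{1/2}(x_i+\frac12)$ gives $E_{\rm full}\ge E_{\{i\}}\ge\frac12$ as $\eta\to0$. The identity

$$f+\tfrac12=\tfrac12\big(f+\tfrac12+x_i\big)+\tfrac12\big(f+\tfrac12-x_i\big)$$

shows that $f+\frac12\in K_{\{i\}}$, so $E_{\{i\}}=\frac12$.

Next, $f+1$ is the sum over $\boldsymbol\sigma\in\{-1,1\}^n$ of the nonnegative functions

$$g_{\boldsymbol\sigma}=(f+1)\prod_j\big(\tfrac12+\sigma_jx_j\big).$$

Each of these is monotone in every variable, because

$$\sigma_i\,\partial_ig_{\boldsymbol\sigma}=\Big[f+1+\big(\tfrac12+\sigma_ix_i\big)\sigma_i\,\partial_if\Big]\prod_{j\ne i}\big(\tfrac12+\sigma_jx_j\big)\ \ge\ 0 .$$

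Thus $E_{\rm full}\le1$.

Now let $|I|=k\ge3$. For the upper estimate, take $0<\lambda<2\ln(2k)$ and use the partition of unity

$$\theta_i^\pm(\boldsymbol x)=\frac{e^{\pm\lambda x_i}}{\sum_{j\in I}2\cosh(\lambda x_j)},\qquad i\in I .$$

The denominator is at least $2k$, so

$$\pm\,\partial_i\ln\theta_i^\pm=\lambda\big(1-\theta_i^\pm+\theta_i^\mp\big)\ \ge\ \lambda\Big(1-\frac{e^{\lambda/2}}{2k}\Big)=:\frac1\varepsilon .$$

It follows that

$$\pm\,\partial_i\big[\theta_i^\pm(f+\varepsilon)\big]\ \ge\ \theta_i^\pm\Big[\frac{f+\varepsilon}{\varepsilon}-1\Big]\ \ge\ 0 .$$

Hence $f+\varepsilon\in K_I$ and $E_I\le\varepsilon$. The choice $e^{\lambda/2}=2k/\ln k$ gives the stated value.

For the lower estimate we construct an alternating measure. The variables outside $I$ are set to zero and play no role. Fix $\lambda>0$. For a positive integer $N$ put $d=1/(2N)$ and $\rho=e^{-\lambda d}$. For $\boldsymbol p\in\{-N,\dots,N\}^I$ write $|\boldsymbol p|=\sum_i|p_i|$, and give the point $d\boldsymbol p$ the mass

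$$\begin{cases}\ \ \rho^{|\boldsymbol p|-1}&\text{if }|\boldsymbol p|\text{ is even}\\ -\rho^{|\boldsymbol p|}&\text{if }|\boldsymbol p|\text{ is odd and }|p_i|<N\text{ for all }i\\ \ \ 0&\text{otherwise.}\end{cases}$$

A point of mass $-\rho^{|\boldsymbol p|}$ has both of its neighbors in each direction in the grid, and each neighbor has mass at least $\rho^{|\boldsymbol p|}$. In an initial segment of a grid line, pair each negative point with its predecessor. In a final segment, pair it with its successor. This shows that the measure is $I$-alternating.

Let $P_+$ and $P_-$ be the total positive and negative masses, so that $P_+>P_->0$. The function $f=\phi_d(\sum_{i\in I}x_i)$ equals $0$ at the even points and $(1-\eta)d$ at the odd points. Applying Theorem 3 and letting $\eta\to0$ gives

$$E_I\ \ge\ \frac{d}{P_+/P_--1}.\tag{4.1}$$

We evaluate this as $N\to\infty$ with $k$ and $\lambda$ fixed. Put

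$$Z=\sum_{|j|<N}\rho^{|j|},\qquad Z'=\sum_{|j|\le N}\rho^{|j|}=Z+2e^{-\lambda/2}.$$

The same sums with $-\rho$ in place of $\rho$ lie in $[-1,1]$. Separating the two parities therefore gives

$$2\rho P_+=(Z')^k+\mathcal O(1),\qquad 2P_-=Z^k+\mathcal O(1).$$

The product $dZ$ is a Riemann sum that tends to

$$\int_{-1/2}^{1/2}e^{-\lambda|t|}\,dt=\frac2\lambda\big(1-e^{-\lambda/2}\big).$$

Hence $Z^{-k}=o(d)$ and $Z'/Z=1+\lambda d/(e^{\lambda/2}-1)+o(d)$. Since $1/\rho=1+\lambda d+o(d)$, we obtain

$$\frac{P_+}{P_-}=1+\lambda d\Big(1+\frac k{e^{\lambda/2}-1}\Big)+o(d).$$

Substituting this in (4.1), letting $N\to\infty$, and choosing $e^{\lambda/2}=1+k\ln k$ completes the proof. □

## 5 Discussion

Reordering the variables can look like a minor refinement of the gradient inclusion. Once the summands may be chosen, it doubles the attainable order of convergence, and it makes the worst gap tend to zero as the dimension grows. Neither effect can be reproduced with a single ordering, however many vertices and summands are used.

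The two halves of the results have different practical standing. The lower estimates for the gap hold for every procedure that rewrites a function as a sum and then applies (1.2), whatever its cost. The upper estimates show that these limits are sharp, but they do not give efficient algorithms. The proof of Theorem 3 uses a linear program on a grid of $(N+1)^n$ points, and the splittings of Theorem 8 use the value of the minimum. Bounding the derivatives of a well-chosen summand can also be as hard as bounding $f$.

Theorem 6 has a version for envelopes. If $f$ is a cubic and $a\le f$ is affine, we can apply the theorem to $f-a$ and then add $a$ to one summand. Thus for $|I|\ge2$, the pointwise supremum of the lower LP-form envelopes over all splittings of a cubic is its convex envelope.

Lemma 5 also has a combinatorial consequence. Together with Birkhoff's theorem, it shows that for every alternating sign matrix $(a_{ij})$ and every cubic $c$ there is a permutation $\pi$ with

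$$\sum_i c\big(i,\pi(i)\big)\ \le\ \sum_{i,j}a_{ij}\,c(i,j).$$

We have not determined the exact value of $E_{\rm full}$, or how the best constant in the fourth order estimate depends on $|I|$. Our limits also do not cover the slope inclusions suggested in [12], since the terms of (2.1) need not be monotone in that case.
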